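\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\rar{\rightarrow}
\def\ma{\mathcal{A}}
\def\mc{\mathcal{C}}
\def\mh{\mathcal{H}}
\def\DG{\mathrm{DG}}
\def\covM{\mathrm{cov}(\mathcal{M})}
\def\fr{\mathfrak{r}}
\def\fd{\mathfrak{d}}
\def\fw{\mathfrak{w}}
\def\sh{\mathrm{sh}}
\newcommand{\head}[1]{\medskip\noindent{\it #1}\par\nobreak\noindent}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{\bf Cardinal Thresholds for Splitting\\ Infinitary Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinitary splitting lemma of Harrison and Lifschitz divides the
intensional atoms of a formula into two parts, provided that every infinite
walk of the dependency graph eventually stays in one part. We ask how many
parts can be allowed if the parts may overlap. For every directed graph, we
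find the least number of parts at which the lemma fails for some formula with
that dependency graph. This number, when it exists, is one of $\aleph_1$,
$\covM$, $\mathrm{non}^*(\mathcal{ED}_{\mathrm{fin}})$, $\min\{\fr,\fd\}$,
$\fr$, $\fd$, and it is determined by which of five patterns the graph
contains. The lemma holds whenever each atom belongs to at most countably many
parts. For a simple countable definite program, its version with $\aleph_1$
parts is independent of ZFC. We also characterize the dependency graphs for
which head-cycle-freeness, stated in terms of infinite walks, guarantees that
shifting preserves stable models.
\end{abstract}

\section{Introduction}

Splitting reduces a question about the stable models of a logic program to
questions about its parts. The method was introduced by \cite{lt94}, given a
symmetric form by \cite{oj08}, and extended to first-order formulas by
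\cite{fllp09}. In the symmetric form, the intensional atoms are divided into
several sets, and minimality is checked for each set separately. For a finite
propositional program this is justified whenever each strongly connected
component of the positive dependency graph lies within one of the sets. It does
not matter how many sets there are, or whether they overlap. This follows from
the theorem on loop formulas \citep{lz04,fll06}, which itself checks minimality
on a family of overlapping sets.

When the dependency graph is infinite, strongly connected components are not
enough. For this reason \cite{lm11} supplement loops with what they call
unbounded sets. \cite{hl16}, working with infinitary propositional formulas
\citep{tru12}, replace components by infinite walks. They call a partition of
the intensional atoms into two sets \emph{infinitely separable} if every
infinite walk eventually stays in one of the sets, and they prove a splitting
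lemma for such partitions. \cite{fl23} use the same condition for partitions
into finitely many sets.

Do infinite walks, like components in the finite case, justify splitting into
any number of possibly overlapping sets? As far as we know, this question has
not been considered. Take the definite program
\begin{equation}\label{eq:run}
\bigwedge_{n\geq 0,\ \, i,j\in\{0,1\}} (p_{n+1,j}\rar p_{n,i}).
\end{equation}
Every walk of its dependency graph lies within a set that contains exactly one
of $p_{n,0}$, $p_{n,1}$ for each~$n$. The interpretation that makes all atoms
true passes the minimality check for each of these sets, but it is not stable.
So the answer is negative. This counterexample uses continuum many sets,
however, and we would like to know how many are needed.

In this note we answer that question for every dependency graph. In the case
of~\eqref{eq:run}, the least number of sets in a counterexample is the reaping
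number~$\fr$, one of the cardinal characteristics of the continuum. Other
programs lead to other cardinals. We describe five patterns that a graph may
contain and associate a cardinal with each. Our main theorem says that the
least size of a counterexample with a given graph is the least of the cardinals
associated with its patterns, and that there is no counterexample if no pattern
occurs. Obtaining counterexamples from the patterns is a matter of unfolding
the definitions of these cardinals. The substance of the theorem is that no
graph, countable or not, admits a smaller counterexample.

It follows that the splitting lemma holds for partitions of any size, and for
all families in which each atom belongs to at most countably many sets. It
follows also that ZFC does not decide whether the lemma holds for
program~\eqref{eq:run} and $\aleph_1$ sets. The five patterns are exactly the
obstacles to using walks in the role of loops. Two of them are exactly the
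obstacles to extending, by means of walks, the theorem on head-cycle-free
programs due to \cite{bd94}.

\section{Review: Infinitary Formulas and Dependency Graphs}

The definitions in this section come from \cite{tru12} and \cite{hl16}.
\emph{Formulas} over a set~$\sigma$ of atoms are built from atoms by forming
implications $F\rar G$, and conjunctions $\mh^\land$ and disjunctions
$\mh^\lor$ of sets~$\mh$ of formulas, with a finite bound on the depth of
nesting in each formula. We write $\top$ for $\emptyset^\land$, $\bot$ for
$\emptyset^\lor$, and $\neg F$ for $F\rar\bot$. An \emph{interpretation} is a
subset of~$\sigma$, and satisfaction is classical.

The \emph{reduct} $F^I$ is formed as follows. An atom is kept if it belongs
to~$I$, and becomes~$\bot$ otherwise. Reducts of conjunctions and disjunctions
are formed term by term. An implication $G\rar H$ becomes $G^I\rar H^I$ if~$I$
satisfies it, and~$\bot$ otherwise. An interpretation~$I$ satisfies $F^I$ iff
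it satisfies~$F$. For $A\subseteq\sigma$, a model~$I$ of~$F$ is
\emph{$A$-stable} if there is no non-empty $X\subseteq I\cap A$ such that
$I\setminus X\models F^I$. The atoms in~$A$ are called \emph{intensional}.
\emph{Stable} means $\sigma$-stable. An $A$-stable model is clearly $B$-stable
for every $B\subseteq A$.

Three sets of atoms, $\mathrm{P}(F)$, $\mathrm{Pnn}(F)$ and $\mathrm{Nnn}(F)$,
are defined by recursion. For an atom~$p$ they are $\{p\}$, $\{p\}$ and
$\emptyset$. For $\mh^\land$ and $\mh^\lor$, each is the union of the
corresponding sets for the members of~$\mh$. For implications,
$\mathrm{P}(G\rar H)=\mathrm{P}(H)$; the other two sets are empty if~$H$
is~$\bot$, and otherwise
\[
\mathrm{Pnn}(G\rar H)=\mathrm{Nnn}(G)\cup\mathrm{Pnn}(H),\quad
\mathrm{Nnn}(G\rar H)=\mathrm{Pnn}(G)\cup\mathrm{Nnn}(H).
\]
An atom has no \emph{rules}, a conjunction or disjunction has the rules of its
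terms, and $G\rar H$ has itself and the rules of~$H$. The \emph{dependency
graph} $\DG_V[F]$ has the vertex set $V\subseteq\sigma$, and has an edge
from~$p$ to~$q$ whenever $p\in\mathrm{P}(H)$ and $q\in\mathrm{Pnn}(G)$ for a
rule $G\rar H$ of~$F$.

We need two facts, which are Lemmas~4 and~6 of \cite{hl16}.

\head{Fact A}
Let $B$, $C$ be disjoint sets of atoms such that $\DG_{B\cup C}[F]$ has no edge
from~$B$ to~$C$. If $I\setminus(B\cup C)\models F^I$ then
$I\setminus B\models F^I$.

\head{Fact B}
If $A\cap\mathrm{P}(G)=\emptyset$ then the $A$-stable models of $F\land G$ are
the $A$-stable models of~$F$ that satisfy~$G$.

\section{Infinitely Separable Covers}

From now on,~$D$ is a directed graph with a non-empty vertex set
$V\subseteq\sigma$. It is the dependency graph, relative to~$V$, of the definite
program
\[
F_D=\{q\rar p : (p,q)\text{ is an edge of }D\}^\land.
\]

A \emph{cover} of~$D$ is a family~$\ma$ of subsets of~$V$ whose union is~$V$.
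We call it \emph{infinitely separable} if every infinite walk of~$D$ has a tail
that lies within one member of~$\ma$. (A walk may repeat vertices.) For a
partition into two sets, this is the condition introduced by \cite{hl16}. For a
finite graph, it says that every strongly connected component is a subset of a
member of~$\ma$.

We call a cover~$\ma$ \emph{splitting} if, for every formula~$F$ with
$\DG_V[F]=D$ and every interpretation~$I$,
\begin{equation}\label{eq:split}
\begin{array}{c}
I\text{ is a $V$-stable model of }F\quad\text{iff}\\
I\text{ is an $A$-stable model of $F$ for every }A\in\ma.
\end{array}
\end{equation}
The implication from left to right always holds. In these terms, the infinitary
splitting lemma says that an infinitely separable cover consisting of two
disjoint sets is splitting.

\head{Example}
Formula~\eqref{eq:run} is~$F_D$ for the graph~$D$ with edges from $p_{n,i}$ to
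$p_{n+1,j}$. For every infinite binary sequence~$z$, let
$A_z=\{p_{n,z(n)}:n\geq0\}$. These sets form an infinitely separable cover. The
reduct of~\eqref{eq:run} with respect to~$V$ is~\eqref{eq:run} itself. It is
satisfied by~$\emptyset$, so~$V$ is not $V$-stable. If it is satisfied by
$V\setminus X$, and $p_{n,i}\in X$, then~$X$ contains both $p_{n+1,0}$ and
$p_{n+1,1}$. Hence~$V$ is $A_z$-stable for all~$z$, and the cover is not
splitting.

\section{Review: Four Cardinal Characteristics}\label{sec:card}

We work in ZFC, and~$\omega$ is the set of nonnegative integers. A general
reference for this section is \cite{bla10}.

A set $Y\subseteq\omega$ \emph{bisects} a set~$R$ if $R\cap Y$ and
$R\setminus Y$ are both infinite. Let $\Delta=\{(n,i)\in\omega^2:i\leq n\}$.
The \emph{$n$-th column} of~$\Delta$ consists of its points with first
coordinate~$n$. A subset of~$\Delta$ is \emph{thin} if, for some finite~$r$, it
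has at most~$r$ points in every column.
\begin{itemize}
\item $\covM$ is the least number of closed nowhere dense sets that cover the
Cantor space $2^\omega$.
\item $\fd$ is the least size of a \emph{dominating family}: a set of functions
$\omega\to\omega$ such that every $g:\omega\to\omega$ is bounded by one of them
at all but finitely many arguments.
\item $\fr$ is the least size of a \emph{reaping family}: a family of infinite
subsets of~$\omega$ such that no single set bisects all of them.
\item $\fw$ is the least size of a family of infinite subsets of~$\Delta$ such
that every thin set has a finite intersection with one of them. This is our
abbreviation for the cardinal usually denoted by
$\mathrm{non}^*(\mathcal{ED}_{\mathrm{fin}})$.
\end{itemize}
All four cardinals lie between $\aleph_1$ and $2^{\aleph_0}$. Moreover,
\begin{equation}\label{eq:ineq}
\covM=\min\{\fw,\fd\},\qquad \fw\leq\fr
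\end{equation}
\citep{hmm10}.\footnote{Here is the argument for the inequality. Place a copy
of a reaping family inside each of its members, and repeat this~$\omega$ times.
We get~$\fr$ infinite sets~$R$ such that every coloring of~$\omega$ with
finitely many colors is constant, with finitely many exceptions, on one of them.
Given a thin set~$S$, color~$n$ by the least~$i$ with $(n,i)\notin S$. Then~$S$
has a finite intersection with one of the sets $(R\times\{i\})\cap\Delta$.}
We will use also the following standard property of $\covM$
\citep[Section~7]{bla10}.

\head{Fact C}
For any family of fewer than $\covM$ dense subsets of a non-empty countable
partial order, there is a filter that meets all of them.

\medskip
Under the continuum hypothesis all four cardinals equal~$\aleph_1$. Under
Martin's axiom they equal $2^{\aleph_0}$, which can be greater than~$\aleph_1$.
They can also differ: $\fd<\fr$ in the random model, $\fr<\fd$ in the Miller
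model, and $\covM<\min\{\fr,\fd\}$ in the Laver model
\citep[Section~11]{bla10}.

\section{Theorem on Covers}

Write $u\preceq v$ if~$v$ is reachable from~$u$ in~$D$ by a path of length zero
or more. A \emph{chain} is a set of vertices that are pairwise comparable with
respect to~$\preceq$. An \emph{antichain} is a set in which no two distinct
vertices are comparable. The \emph{cones} of a set $X\subseteq V$ are the sets
\[
X_x=\{y\in X:x\preceq y\}\qquad(x\in X).
\]
Note that a cone of a cone of~$X$ is a cone of~$X$.

A \emph{ladder} is a sequence $L_0,L_1,\dots$ of non-empty sets of vertices,
called its \emph{rungs}, such that for every~$n$ and every $u\in L_n$,
\begin{enumerate}
\item[(a)] no vertex of a rung $L_m$ with $m<n$ is reachable from~$u$, and
\item[(b)] for all sufficiently large~$m$, every vertex of $L_m$ is reachable
from~$u$.
\end{enumerate}
By~(a), the rungs are pairwise disjoint. The following table defines five
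\emph{patterns} and their cardinals.

\begin{center}
\begin{tabular}{l p{7cm} c}
pattern & definition & cardinal\\ \hline
cloud & a non-empty set of vertices all of whose cones are uncountable
 & $\aleph_1$\\
tree & vertices $v_s$, indexed by finite binary words, such that
$v_s\preceq v_t$ iff $s$ is a prefix of $t$ & $\covM$\\
widening ladder & a ladder in which $L_n$ is an antichain of size $n+1$ & $\fw$\\
double ladder & a ladder in which each rung is an antichain of size $2$ & $\fr$\\
thick ladder & a ladder in which each rung is infinite & $\fd$
\end{tabular}
\end{center}

The \emph{threshold} $\theta(D)$ is the least of the cardinals of the patterns
that~$D$ contains. If~$D$ contains none of them then $\theta(D)=\infty$, which
we regard as greater than all cardinals.

\head{Theorem on Covers}
For any graph~$D$ and any infinite cardinal~$\kappa$, the following conditions
are equivalent:
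\begin{enumerate}
\item[(i)] every infinitely separable cover of~$D$ with at most~$\kappa$
members is splitting;
\item[(ii)] every infinitely separable cover of~$D$ in which each vertex belongs
to at most~$\kappa$ members is splitting;
\item[(iii)] $\kappa<\theta(D)$.
\end{enumerate}
Furthermore, if a cover is not splitting then~\eqref{eq:split} fails for the
formula~$F_D$ and some~$I$.

\medskip
Thus $\theta(D)$ is the least size of an infinitely separable cover that is not
splitting. Since $\theta(D)$ is always greater than~$\aleph_0$, condition~(ii)
with $\kappa=\aleph_0$ holds for all graphs. This special case includes the
infinitary splitting lemma and its extension to arbitrary partitions.

\head{Example (continued)}
In the graph of~\eqref{eq:run}, the sets $\{p_{n,0},p_{n,1}\}$ form a double
ladder. There is no cloud, because the graph is countable, and no widening
ladder, because antichains have at most two elements. Every vertex reaches all
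but finitely many vertices, which excludes trees and thick ladders. The
threshold is~$\fr$.

\section{Proof of the Theorem on Covers}

We begin by expressing both properties of covers in terms of reachability. A
sequence of vertices is \emph{ascending} if each of its terms is reachable from
the previous one. Repetitions are allowed, and sequences are infinite unless
stated otherwise.

\begin{lemma}\label{lem:asc}
A cover is infinitely separable iff every ascending sequence has a tail that
lies within one of its members.
\end{lemma}
\begin{proof}
Infinite walks are ascending, so the condition is sufficient. Assume that the
cover is infinitely separable. For an eventually constant sequence, take a
member containing its final value. From any other ascending sequence we get an
infinite walk by deleting consecutive repetitions and connecting the remaining
terms by paths. A tail of that walk contains the vertices of a tail of the
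sequence.
\end{proof}

A subset~$C$ of~$X$ is \emph{cofinal} in~$X$ if it meets every cone of~$X$. An
\emph{obstruction} for a cover~$\ma$ is a non-empty set $X\subseteq V$ such that
no cone of~$X$ is a subset of a member of~$\ma$. In other words,
$X\setminus A$ is cofinal in~$X$ for all $A\in\ma$. Every cone of an obstruction
is an obstruction. The first half of the next proof follows the argument that
\cite{hl16} give for two sets.

\begin{lemma}\label{lem:obs}
A cover that has no obstruction is splitting. For a cover that has an
obstruction, \eqref{eq:split} fails for~$F_D$ and some~$I$.
\end{lemma}
\begin{proof}
Assume that~$\ma$ has no obstruction and that $\DG_V[F]=D$. Let~$I$ be an
$A$-stable model of~$F$ for all $A\in\ma$. Since~$\ma$ is non-empty,
$I\models F$. If~$I$ is not $V$-stable then $I\setminus X\models F^I$ for a
non-empty $X\subseteq I\cap V$. Some cone~$B$ of~$X$ is a subset of some
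$A\in\ma$. There are no edges from~$B$ to $X\setminus B$, so
$I\setminus B\models F^I$ by Fact~A. This contradicts $A$-stability.

Now let~$X$ be an obstruction, and let~$I$ be the set of vertices from which a
vertex of~$X$ is reachable. Then $I\models F_D$, and a subset of~$I$ satisfies
$F_D^I$ iff it is closed under predecessors in~$D$. In particular~$\emptyset$
satisfies $F_D^I$, so~$I$ is not $V$-stable. Take $A\in\ma$ and a model~$J$ of
$F_D^I$ with $I\setminus A\subseteq J\subseteq I$. Every $p\in I$ reaches a
vertex of~$X$, and hence a vertex of $X\setminus A$. That vertex belongs to~$J$,
so $p\in J$. Thus $J=I$, and~$I$ is $A$-stable.
\end{proof}

Let~$\mc$ be a family of sets of vertices. An ascending sequence
$x_0,x_1,\dots$ is \emph{$\mc$-generic} if, for every $C\in\mc$, we have
$x_i\in C$ for infinitely many~$i$.

\begin{lemma}\label{lem:upper}
If~$D$ contains a pattern whose cardinal is~$\lambda$ then~$D$ has an infinitely
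separable cover with at most~$\lambda$ members that has an obstruction.
\end{lemma}
\begin{proof}
It is sufficient to find a non-empty set~$X$ and a non-empty family~$\mc$ of at
most~$\lambda$ cofinal subsets of~$X$ such that no sequence in~$X$ is
$\mc$-generic. Indeed, then no sequence in~$V$ is $\mc$-generic either, because
its terms belonging to~$X$ would form a $\mc$-generic sequence. So every
ascending sequence has a tail within one of the sets $V\setminus C$, where
$C\in\mc$. Constant sequences show that these sets form a cover. It is
infinitely separable, and~$X$ is an obstruction for it.

\emph{Cloud.} Let~$Y$ be a cloud. For each $y\in Y$ choose a set
$Z(y)\subseteq Y_y$ of size~$\aleph_1$. Let~$X$ be the smallest set that
contains a given vertex of~$Y$ and includes $Z(y)$ whenever it contains~$y$.
Then~$X$ is a cloud of size~$\aleph_1$. List it without repetitions as
$(x_\alpha)_{\alpha<\omega_1}$. The sets $\{x_\beta:\beta\geq\alpha\}$ are
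cofinal in~$X$, and every sequence in~$X$ misses one of them.

\emph{Tree.} Let~$X$ be the set of all~$v_s$. Cover $2^\omega$ by $\covM$ closed
nowhere dense sets. For each of these sets~$N$, the set
\[
C_N=\{v_s : s\text{ is not a prefix of any element of }N\}
\]
is cofinal in~$X$. The indices of the terms of an ascending sequence in~$X$ are
all prefixes of one $z\in2^\omega$. If $z\in N$ then the sequence misses~$C_N$.

In the remaining three cases,~$X$ is the union of the rungs. If the ladder is
thick, we first shrink its rungs to countably infinite sets. By~(b), every
subset of~$X$ that meets infinitely many rungs is cofinal. We put in~$\mc$ the
sets $\bigcup_{n\geq m}L_n$ for all~$m$. By~(a), a sequence in~$X$ that is
generic for these sets has only finitely many terms in each rung. Let~$S$ be the
set of terms of such a sequence. It remains to add to~$\mc$ at most~$\lambda$
cofinal sets, chosen independently of~$S$, one of which has a finite
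intersection with~$S$.

\emph{Thick ladder.} List $L_n$ without repetitions as $v_{n,0},v_{n,1},\dots$
Add the sets $C_f=\{v_{n,i}:i>f(n)\}$, for~$f$ in a dominating family of
size~$\fd$. There is a function~$g$ such that $i\leq g(n)$ whenever
$v_{n,i}\in S$. If~$f$ bounds~$g$ at all but finitely many arguments then
$S\cap C_f$ is finite.

\emph{Double ladder.} Let $L_n=\{a_n,b_n\}$. Add the sets $\{a_n:n\in R\}$ and
$\{b_n:n\in R\}$, for~$R$ in a reaping family of size~$\fr$. Some~$R$ is not
bisected by $Y=\{n:a_n\in S\}$. If $R\cap Y$ is finite then~$S$ has a finite
intersection with the first set. If $R\setminus Y$ is finite then it has a
finite intersection with the second, because the chain~$S$ cannot contain both
$a_n$ and~$b_n$.

\emph{Widening ladder.} Identify $L_n$ with the $n$-th column of~$\Delta$, and
add a family of~$\fw$ infinite sets as in the definition of~$\fw$. The chain~$S$
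has at most one point in each column, so it is thin.
\end{proof}

The next three lemmas are used to construct generic sequences. Part~(i) of the
first is a familiar dichotomy from the theory of forcing. A set~$X$ is
\emph{directed} if any two of its elements have a common upper bound in~$X$ with
respect to~$\preceq$. An element of~$X$ is \emph{greatest} if it is reachable
from all elements of~$X$.

\begin{lemma}\label{lem:cones}
Let~$X$ be a non-empty set of vertices.
\begin{enumerate}
\item[(i)] If~$D$ contains no tree then some cone of~$X$ is directed.
\item[(ii)] If~$X$ is countable and directed, and has no greatest element, then
some cone of~$X$ is the union of the rungs of a ladder.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Assume that no cone is directed. Assign any vertex of~$X$ to the empty word.
Given~$v_s$, choose $v_{s0},v_{s1}\in X_{v_s}$ that have no common upper bound
in~$X_{v_s}$, and hence none in~$X$. If~$s$ is a prefix of~$t$ then
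$v_s\preceq v_t$. If neither word is a prefix of the other then $v_s$ and~$v_t$
have no common upper bound in~$X$, so they are incomparable. Finally, if~$s$
begins with~$t0$ then $v_s\preceq v_t$ would imply $v_s\preceq v_{t1}$, which we
have just excluded; similarly if~$s$ begins with~$t1$. Thus the vertices~$v_s$
form a tree.

(ii) List~$X$ as $x_0,x_1,\dots$, and let $c_0=x_0$. Given~$c_n$, take $y\in X$
with $y\not\preceq c_n$, and let $c_{n+1}\in X$ be an upper bound of $c_n$, $y$
and~$x_{n+1}$. Then $c_{n+1}\not\preceq c_n$. Every $x\in X_{c_0}$ satisfies
$x\preceq c_m$ for some~$m$, so there is a largest~$n$ with $c_n\preceq x$. Put
$x$ in~$L_n$. Then $c_n\in L_n$. Condition~(a) holds because a vertex reachable
from~$L_n$ is reachable from~$c_n$. Condition~(b) holds because $x\preceq c_m$
implies that~$x$ reaches all vertices of $L_m,L_{m+1},\dots$
\end{proof}

\begin{lemma}\label{lem:select}
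Let~$r$ be a positive integer, and let $T_0,T_1,\dots$ be disjoint sets with at
most~$r$ elements each. For any family of fewer than~$\fr$ infinite subsets of
$\bigcup_nT_n$, there is a set that has an infinite intersection with each of
them and has at most one element in each~$T_n$.
\end{lemma}
\begin{proof}
By induction on~$r$. If $r=1$, take $\bigcup_nT_n$. Otherwise write
$T_n=T'_n\cup T''_n$, where both parts have at most $r-1$ elements. For each
member~$N$ of the family, at least one of the sets
\[
\{n:N\cap T'_n\neq\emptyset\},\qquad\{n:N\cap T''_n\neq\emptyset\}
\]
is infinite. There are fewer than~$\fr$ infinite sets of these forms, so some~$Y$
bisects all of them. Replace~$T_n$ by~$T'_n$ if $n\in Y$, and by~$T''_n$
otherwise. Every~$N$ has an infinite intersection with the union of the new
sets. Apply the induction hypothesis to these intersections.
\end{proof}

\begin{lemma}\label{lem:ladder}
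Let~$\kappa$ be an infinite cardinal less than $\theta(D)$, and let
$L_0,L_1,\dots$ be a ladder with countable rungs. If~$\mc$ is a non-empty family
of at most~$\kappa$ sets, each of which meets infinitely many rungs, then there
is a $\mc$-generic sequence.
\end{lemma}
\begin{proof}
We will repeatedly use the following consequence of the definition of a ladder.
Let $J_0,J_1,\dots$ be finite intervals of~$\omega$, each lying entirely before
the next. Then any non-empty sets $M_k\subseteq\bigcup_{n\in J_k}L_n$ form a
ladder.

\emph{Step 1: we may assume that the rungs are finite.} If only finitely many
rungs are infinite, delete them. Otherwise the infinite rungs form a thick
ladder, so $\kappa<\fd$. List each~$L_n$ as $v_{n,0},v_{n,1},\dots$, with
repetitions if necessary. For $C\in\mc$ and $n\in\omega$, let~$n_C$ be the least
$m\geq n$ such that~$C$ meets~$L_m$, and let $f_C(n)$ be the least~$i$ such that
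$v_{n_C,i}\in C$. The functions~$f_C$ do not form a dominating family. So there
is a function~$g$, which we may take to be nondecreasing, such that for
every~$C$ the inequality $f_C(n)\leq g(n)$ holds for infinitely many~$n$. For
these~$n$ we have $f_C(n)\leq g(n_C)$. Hence every~$C$ still meets infinitely
many rungs after we replace each~$L_m$ by $\{v_{m,i}:i\leq g(m)\}$.

\emph{Step 2: we may assume that $\kappa<\fr$.} Suppose that
$\bigcup_{n\geq m}L_n$ is a chain for some~$m$. List it rung by rung, with each
rung in ascending order. By~(a) this sequence is ascending, and it is
$\mc$-generic. If there is no such~$m$, we can find incomparable pairs in
successive disjoint intervals of rungs. They form a double ladder, so
$\kappa<\fr$.

\emph{Step 3: reduction to boundedly many chains in each block.} Since the rungs
are finite, (b) allows us to choose $0=n_0<n_1<\cdots$ so that every vertex in a
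rung with index less than~$n_k$ reaches every vertex in a rung with index at
least~$n_{k+1}$. The \emph{blocks} $B_k=\bigcup_{n_k\leq n<n_{k+1}}L_n$ are
finite, and
\begin{equation}\label{eq:gap}
u\preceq v\quad\text{whenever }u\in B_k,\ v\in B_l,\ l\geq k+2.
\end{equation}
We claim that there are a positive integer~$r$ and chains
$E_{k,1},\dots,E_{k,r}\subseteq B_k$ for all~$k$, possibly empty, such that for
every $C\in\mc$ the set
\[
N_C=\{(k,j):C\cap E_{k,j}\neq\emptyset\}
\]
is infinite.

Suppose first that the sizes of antichains in the blocks are bounded by
some~$r$. By the theorem of \cite{dil50}, a finite partial order whose
antichains have at most~$r$ elements is a union of~$r$ chains. Applying it to
each block, with mutually reachable vertices identified, proves the claim.

Otherwise there are $k_0<k_1<\cdots$ such that $B_{k_n}$ includes an antichain
of size $n+1$. These antichains form a widening ladder, so $\kappa<\fw$. Take an
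injection $e:\bigcup_kB_k\to\Delta$ that maps each block into a column, and
different blocks into different columns. The sets $e(C\cap\bigcup_kB_k)$ for
$C\in\mc$ are infinite. Since $\kappa<\fw$, some thin set~$T$ has an infinite
intersection with all of them. For some~$r$, each set $B_k\cap e^{-1}(T)$ has at
most~$r$ elements, and so is a union of~$r$ chains. This proves the claim.

\emph{Step 4: selecting a single chain.} Let $[r]=\{1,\dots,r\}$. Apply
Lemma~\ref{lem:select} to the sets~$N_C$ and the partition of $\omega\times[r]$
into
\[
\{0,1\}\times[r],\quad\{2,3\}\times[r],\quad\{4,5\}\times[r],\quad\dots,
\]
and call the resulting set~$S_1$. Apply it again to the sets $N_C\cap S_1$ and
the partition into
\[
\{0\}\times[r],\quad\{1,2\}\times[r],\quad\{3,4\}\times[r],\quad\dots,
\]
and call the resulting set~$S_2$. The set $S=S_1\cap S_2$ has an infinite
intersection with every~$N_C$, and the first coordinates of distinct elements
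of~$S$ differ by at least~2. List the chains $E_{k,j}$ with $(k,j)\in S$ in the
order of increasing~$k$, with each chain in ascending order. The resulting
sequence is ascending by~\eqref{eq:gap}, and it has infinitely many terms in
every $C\in\mc$.
\end{proof}

\begin{proof}[Proof of the Theorem on Covers]
The last assertion of the theorem follows from Lemma~\ref{lem:obs}. It is clear
that~(ii) implies~(i). By Lemmas~\ref{lem:obs} and~\ref{lem:upper}, (i)
implies~(iii).

Assume~(iii), and let~$\ma$ be an infinitely separable cover in which each
vertex belongs to at most~$\kappa$ members. Suppose that it is not splitting. By
Lemma~\ref{lem:obs}, it has an obstruction~$X$. For any obstruction~$Y$, let
\[
\mc(Y)=\{Y\setminus A:A\in\ma\}.
\]
This is a non-empty family of cofinal subsets of~$Y$. A $\mc(Y)$-generic
sequence has no tail within a member of~$\ma$. In view of Lemma~\ref{lem:asc},
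we get a contradiction by finding such a sequence for some obstruction~$Y$.

Consider first the case $\kappa=\aleph_0$. For each vertex~$x$, list the members
of~$\ma$ containing~$x$ as $A(x,0),A(x,1),\dots$, with repetitions if necessary.
Fix a sequence of pairs $(m_n,k_n)$ with $m_n\leq n$ in which every element
of~$\omega^2$ occurs infinitely often. Take any $x_0\in X$, and choose
$x_{n+1}$ in $X_{x_n}\setminus A(x_{m_n},k_n)$. If a member~$A$ of~$\ma$
contains a term of this sequence then it is one of the sets $A(x_m,k)$, so
infinitely many terms lie outside~$A$. Hence the sequence is $\mc(X)$-generic.

Now let~$\kappa$ be uncountable. Then~$D$ contains no cloud, so after passing to
a cone we may assume that~$X$ is countable. At most~$\kappa$ members of~$\ma$
meet~$X$. Consequently $|\mc(Y)|\leq\kappa$ for every obstruction
$Y\subseteq X$.

If~$D$ contains a tree then $\kappa<\covM$. Consider the countable set of finite
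ascending sequences in~$X$, ordered by extension. For $C\in\mc(X)$ and
$n\in\omega$, the sequences that have a term from~$C$ at a position greater
than~$n$ form a dense set. By Fact~C, a filter meets all these sets. Its union
is a $\mc(X)$-generic sequence.

If~$D$ contains no tree then, by Lemma~\ref{lem:cones}(i), we may assume
that~$X$ is directed. If~$X$ has a greatest element~$x$ then all vertices
of~$X_x$ are reachable from each other. A sequence that lists each of them
infinitely often is $\mc(X_x)$-generic. Otherwise, by
Lemma~\ref{lem:cones}(ii), some cone~$Y$ of~$X$ is the union of the rungs of a
ladder. By~(a), every cofinal subset of~$Y$ meets infinitely many rungs, and
Lemma~\ref{lem:ladder} gives a $\mc(Y)$-generic sequence.
\end{proof}

\section{Consequences of the Theorem on Covers}

\begin{prop}\label{prop:values}
The threshold of any graph is one of
\[
\aleph_1,\quad\covM,\quad\fw,\quad\min\{\fr,\fd\},\quad\fr,\quad\fd,\quad\infty.
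\]
Each of these is the threshold of some graph. For each of the last six, the
graph can be taken to be countable and acyclic.
\end{prop}
\begin{proof}
By~\eqref{eq:ineq}, the minimum of any non-empty set of cardinals of patterns is
on the list. The values are attained by the dependency graphs of the following
formulas, relative to the atoms occurring in them. Here $n,i,j$ range
over~$\omega$, and~$s$ over finite binary words.
\[
\begin{array}{rll}
1.&\bigwedge_n(p_{n+1}\rar p_n)&\infty\\[2pt]
2.&\text{formula }\eqref{eq:run}&\fr\\[2pt]
3.&\bigwedge_{n,\ i\leq n,\ j\leq n+1}(p_{n+1,j}\rar p_{n,i})&\fw\\[2pt]
4.&\bigwedge_{n,i}(q_{n,i+1}\lor q_{n+1,0}\rar q_{n,i})&\fd\\[2pt]
5.&\text{the conjunction of 2 and 4}&\min\{\fr,\fd\}\\[2pt]
6.&\bigwedge_s(p_{s0}\lor p_{s1}\rar p_s)&\covM\\[2pt]
7.&\bigwedge_{\alpha,\beta<\omega_1}(p_\beta\rar p_\alpha)&\aleph_1
\end{array}
\]
Graph~7 contains a cloud, and the others are countable. Graph~2 was discussed
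above. In graphs~1 and~3, every vertex reaches all but finitely many vertices,
so there are no trees and no thick ladders. Graph~1 is a chain, and graph~3
contains a widening ladder. Graph~4 is a chain, and the sets
$\{q_{n,i}:i\in\omega\}$ form a thick ladder in it. In graph~5, every tree and
every ladder lies within one of the two disjoint parts. Graph~6 contains a tree.
\end{proof}

\begin{prop}\label{prop:ind}
If ZFC is consistent then it neither proves nor refutes the following assertion:
equivalence~\eqref{eq:split} holds for formula~\eqref{eq:run}, for all
interpretations, and for all infinitely separable covers of its dependency graph
with at most~$\aleph_1$ members.
\end{prop}
\begin{proof}
By the Theorem on Covers, the assertion is equivalent to $\aleph_1<\fr$. This
inequality is false under the continuum hypothesis, and true under Martin's
axiom with $2^{\aleph_0}>\aleph_1$.
\end{proof}

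The comparison of two programs can be independent of ZFC as well. The threshold
of graph~2 is greater than the threshold of graph~4 in the random model, and
smaller in the Miller model.

The next proposition tells us when walks can play the part that loops play for
finite programs.

\begin{prop}\label{prop:walks}
The cover of~$D$ by the vertex sets of its finite and infinite walks is
splitting iff~$D$ contains none of the five patterns.
\end{prop}
\begin{proof}
This cover is infinitely separable, so it is splitting if $\theta(D)=\infty$.
Conversely, let~$X$ be the set of vertices of a pattern. By
Lemma~\ref{lem:obs}, it is sufficient to check that no walk visits all vertices
of a cone of~$X$. A cone of a cloud is uncountable. A cone of a tree, a double
ladder or a widening ladder contains two incomparable vertices. A cone of a
thick ladder includes two rungs $L_n$ and~$L_{n+1}$. A walk that
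visits~$L_{n+1}$ cannot return to~$L_n$, so it visits only finitely many
vertices of~$L_n$.
\end{proof}

As in the case of two sets, splitting the intensional atoms allows us to split
the formula.

\begin{prop}
Let~$F$ be a formula of the form $\mh^\land$, and let $D=\DG_V[F]$. Let~$\ma$ be
an infinitely separable cover of~$D$ in which each vertex belongs to at
most~$\kappa$ members, where $\aleph_0\leq\kappa<\theta(D)$. Then a model of~$F$
is $V$-stable iff, for every $A\in\ma$, it is an $A$-stable model of
$\{G\in\mh:\mathrm{P}(G)\cap A\neq\emptyset\}^\land$.
\end{prop}
\begin{proof}
Apply the Theorem on Covers, and then, for each~$A$, drop the remaining
conjunctive terms of~$F$ using Fact~B.
\end{proof}

\section{Application: Shifting Infinite Programs}

Uncountable covers with overlapping members arise naturally in the study of
disjunction. By a \emph{disjunctive program} we mean the conjunction of a
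possibly infinite set of rules
\begin{equation}\label{eq:rule}
B^\land\land N\rar H^\lor,
\end{equation}
where~$B$ and the \emph{head}~$H$ are finite sets of atoms, and~$N$ is a finite
conjunction of negated atoms. The \emph{shifted} program $\sh(\Pi)$ is obtained
from a program~$\Pi$ by replacing each rule with a non-empty head by the rules
\[
B^\land\land N\land\bigwedge_{q\in H\setminus\{p\}}\neg q\ \rar\ p
\qquad(p\in H).
\]
The two programs have the same models. They also have the same dependency graph,
whose edges go from~$H$ to~$B$ for all rules~\eqref{eq:rule}.

Call a set of atoms \emph{head-free} if it contains at most one atom from each
head. Call~$\Pi$ \emph{head-walk-free} if every infinite walk of
$\DG_\sigma[\Pi]$ has a tail whose vertices form a head-free set. For a finite
program this means that no two atoms of a head belong to the same strongly
connected component. Such programs are called head-cycle-free, and shifting
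preserves their stable models \citep{bd94}. The head-free sets form a cover, and
a program is head-walk-free exactly when that cover is infinitely separable.

\head{Example (continued)}
Add to~\eqref{eq:run} the disjunctions $p_{n,0}\lor p_{n,1}$ for all~$n$. The
result is head-walk-free, because no walk visits two atoms of a head. Its only
model is the set of all atoms, and that model is stable. After shifting, it is
no longer stable.

\head{Theorem on Shifting}
For any graph~$D$ with the vertex set~$\sigma$, the following conditions are
equivalent:
\begin{enumerate}
\item[(i)] every head-walk-free disjunctive program~$\Pi$ with
$\DG_\sigma[\Pi]=D$ has the same stable models as $\sh(\Pi)$;
\item[(ii)] $D$ contains neither a tree nor a double ladder.
\end{enumerate}

\begin{lemma}\label{lem:linear}
If~$D$ contains neither a tree nor a double ladder then every non-empty set of
vertices has a cone that is a chain.
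\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cones}(i), the set has a directed cone~$Y$. Assume that no
cone of~$Y$ is a chain. Take $y_0\in Y$. Given~$y_n$, choose a two-element
antichain $L_n\subseteq Y_{y_n}$ and an upper bound $y_{n+1}\in Y$ of~$L_n$. If
$m<n$ then every vertex of~$L_m$ reaches both vertices of~$L_n$. No vertex
of~$L_n$ reaches a vertex of~$L_m$, because it would then reach the other vertex
of~$L_n$. So the sets~$L_n$ form a double ladder, a contradiction.
\end{proof}

\begin{lemma}\label{lem:shift}
Let~$I$ be a model of a disjunctive program~$\Pi$, and let $X\subseteq I$.
\begin{enumerate}
\item[(i)] $I\setminus X\not\models\Pi^I$ iff~$\Pi$ has a rule~\eqref{eq:rule}
such that $I\models N$, $B\subseteq I\setminus X$, and $H\cap I$ is a non-empty
subset of~$X$.
\item[(ii)] $I\setminus X\not\models\sh(\Pi)^I$ iff~$\Pi$ has such a rule in
which $H\cap I$ is a singleton.
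\end{enumerate}
Consequently $\Pi$ and $\sh(\Pi)$ have the same $A$-stable models for every
head-free set~$A$.
\end{lemma}
\begin{proof}
The reduct $N^I$ is equivalent to~$\top$ if $I\models N$, and to~$\bot$
otherwise. So $I\setminus X$ violates the reduct of~\eqref{eq:rule} iff
$I\models N$, $B\subseteq I\setminus X$, and $H\cap I\subseteq X$. In this case
$H\cap I$ is non-empty, because~$I$ satisfies the rule. This proves~(i), and
(ii) is~(i) applied to $\sh(\Pi)$. If~$X$ is a subset of a head-free set then
the conditions in~(i) and~(ii) coincide.
\end{proof}

\begin{proof}[Proof of the Theorem on Shifting]
Assume~(ii), and let~$\Pi$ be a head-walk-free program with the graph~$D$.
Suppose that the cover by head-free sets has an obstruction~$X$. By
Lemma~\ref{lem:linear}, we may assume that~$X$ is a chain. Every cone of~$X$
contains two distinct atoms of one head, and these atoms are comparable. So
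there is an ascending sequence $a_0,b_0,a_1,b_1,\dots$ in which, for each~$n$,
$a_n$ and~$b_n$ are distinct atoms of one head. It has no head-free tail, which
contradicts Lemma~\ref{lem:asc}. Thus the cover is splitting, by
Lemma~\ref{lem:obs}. Apply~\eqref{eq:split} to~$\Pi$ and to $\sh(\Pi)$. By
Lemma~\ref{lem:shift}, the two programs have the same stable models.

Now assume that~$D$ contains a tree or a double ladder, and let~$X$ be its set of
vertices. Let~$\mathcal{P}$ be the family of pairs $\{v_{s0},v_{s1}\}$ in the
first case, and the family of rungs in the second. Its members are two-element
antichains, and every cone of~$X$ includes one of them. Let~$\Pi$ consist of the
rules of~$F_D$ and the rules $\top\rar H^\lor$ for $H\in\mathcal{P}$, all written
in the form~\eqref{eq:rule}. Its graph is~$D$. It is head-walk-free, because the
vertices of a walk form a chain.

Let~$I$ be the set of vertices from which a vertex of~$X$ is reachable. It is a
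model of~$\Pi$. If $J\subseteq I$ satisfies $\Pi^I$ then~$J$ meets every member
of~$\mathcal{P}$ and is closed under predecessors. Every vertex of~$I$ reaches
both elements of some member of~$\mathcal{P}$, so $J=I$. Thus~$I$ is a stable
model of~$\Pi$. On the other hand, every rule of~$\Pi$ with $B=\emptyset$ has two
atoms from~$I$ in its head. By Lemma~\ref{lem:shift}(ii), the empty set satisfies
$\sh(\Pi)^I$. Hence~$I$ is not a stable model of $\sh(\Pi)$.
\end{proof}

\section{Conclusion}

Infinite separability justifies splitting into arbitrarily many sets of
intensional atoms as long as each atom belongs to at most countably many of them.
How much more overlap it can tolerate depends only on which of five patterns
occur in the dependency graph. The same patterns determine when walks can replace
loops in checking stability, and two of them determine when walks can replace
cycles in the theorem on shifting.

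The threshold of a graph~$D$ describes the worst case among the formulas with
that graph, and the worst case is attained by~$F_D$. Another formula with the
same graph may tolerate larger covers. We have not classified the thresholds of
individual formulas.

\end{document}
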